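# A Square-Root Bound on Channel Information Leakage under Blowfish Privacy, with Matching Constructions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edwards, Rubinstein, Zhang and Zhou proved that an $\epsilon$-Blowfish-private mechanism has min-entropy leakage at most $\epsilon d$ when its database adjacency graph is connected with diameter $d$. This paper determines how far that bound can be improved given the number $\ell$ of databases. For every $\epsilon>0$ and $1\le d<\ell$, the worst-case leakage over all such policies is within an absolute additive constant of

$$\log\min\left\{e^{\epsilon d},\ \sqrt{\ell e^{\epsilon d}/(d+1)},\ 1+(\ell-1)\tanh(\epsilon/2)\right\}.$$

The lower bound is an explicit construction that cannot be made symmetric: for fixed $\epsilon$ and $\ell=\lceil e^{\epsilon d}\rceil$, it leaks at least $\frac12\log d-O(1)$ more than is possible on any vertex-transitive or distance-regular graph of the same order and diameter. For fixed $d$ and $\epsilon$, we also show that the worst case approaches $\epsilon d$ at the rate $\Theta(\ell^{-1/(1+\lfloor\log_2 d\rfloor)})$.

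## I. Introduction

Differential privacy [1] requires a mechanism to respond similarly on adjacent databases. Blowfish privacy [2] lets a policy decide which databases are adjacent, and any graph can arise in this way. Edwards *et al.* [3] showed that the min-entropy leakage [4] of a Blowfish-private mechanism is nevertheless controlled by the diameters of this graph's components. For a connected graph of diameter $d$ their bound is $\epsilon d$.

This paper asks how much of that bound a policy can attain. The tightness example of [3] uses components of diameter one and lets $\epsilon\to0$, so it tests the number of components rather than their diameters. Ordinary differential privacy on $d$ records approaches $\epsilon d$ as the tuple domain grows. For fixed $\epsilon$, however, it needs at least $d^{(1-o(1))d}$ databases to come within a constant. The only obvious obstruction is that leakage cannot exceed $\log\ell$, where $\ell$ is the number of databases.

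We find the worst-case leakage for all $\ell$, $d$ and $\epsilon$, up to an absolute additive constant. For fixed $\epsilon$ there are three regimes:

| Number of databases | Worst-case leakage, up to $O_\epsilon(1)$ |
|---|---|
| $\ell\le e^{\epsilon d}/d$ | $\log\ell$ |
| $e^{\epsilon d}/d\le\ell\le de^{\epsilon d}$ | $\frac12\left(\epsilon d+\log(\ell/d)\right)$ |
| $de^{\epsilon d}\le\ell$ | $\epsilon d$ |

The middle regime comes from a new upper bound with a short proof. The main difficulty is to match it. In this regime the symmetric graphs whose leakage is known exactly all fall short, by an amount that grows without bound. We therefore construct a new family of adjacency graphs.

Section II fixes notation, Section III states and discusses the results, and Section IV proves them.

### A. Related Work

Barthe and Köpf [5] and Alvim *et al.* [6], [7] bounded the min-entropy leakage of differentially private mechanisms. Alvim *et al.* found the exact maximum on distance-regular and vertex-transitive graphs. ElSalamouny *et al.* [8] extended their optimal mechanisms to a larger class of graphs, and Fernandes *et al.* [9] compute the maximum leakage for a given metric by linear programming. These works treat a given graph, whereas we maximise over graphs.

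Of the three terms in our upper bound, the first is that of Edwards *et al.* [3]. The third is the magnitude of a tree in the sense of Leinster [10]. On paths it is attained by the truncated geometric mechanism of Ghosh *et al.* [11], and we claim no novelty for it. Our starting point, Lemma 1, is a form of the standard packing argument [6], [12].

The closest combinatorial work concerns the distance-uniform graphs of Alon *et al.* [13], in which all but a $\delta$ fraction of the vertices lie at distance exactly $d$ from any given vertex. Lavrov, Loh and Messegué [14] showed that these graphs have at least $\delta^{-1-\lfloor\log_3d\rfloor}$ vertices. They also constructed Tower of Hanoi examples with $d=2^k-1$ and $O_k(\delta^{-k})$ vertices. Those examples already achieve the rate in our Theorem 3 when $d=2^k-1$. We obtain that rate for every $d$, together with a matching converse. Our main construction also borrows the routing idea of de Bruijn graphs [15]: forget the source while learning the destination.

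## II. Background

All sets are finite, and logarithms are natural unless a base is shown.

### A. Blowfish Privacy

A policy $P=(G,\mathcal I)$ consists of a secret graph $G$ on tuple values $\mathcal T$ and a set $\mathcal I\subseteq\mathcal T^n$ of permissible databases. The *total difference* from $D$ to $D'$ is the set of triples $(i,D_i,D'_i)$ with $D_i\ne D'_i$. The *secret difference* keeps those triples whose two values are adjacent in $G$.

Permissible databases $D,D'$ are adjacent if their secret difference is non-empty and minimal. Minimality means that no permissible database has a strictly smaller non-empty secret difference from $D$, or the same secret difference and a strictly smaller total difference, where "smaller" refers to inclusion.

As in [3], we treat adjacency as an undirected simple graph $(\mathcal X,\sim)$ on $\mathcal X=\mathcal I$. We write $\rho$ for its shortest-path distance. A channel matrix $K$ with rows indexed by $\mathcal X$ is *$(\epsilon,P)$-Blowfish private*, or simply *private*, if

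$$K_{x,z}\le e^\epsilon K_{y,z}\qquad\text{for all }x\sim y\text{ and all outputs }z.$$

Every graph is the adjacency graph of some policy: take it as the secret graph, with $n=1$ and no constraints [3, Theorem 4]. It therefore suffices to construct graphs.

### B. Quantitative Information Flow

The min-entropy leakage $I_\infty(X;Z)$ is the logarithm of the factor by which observing $Z$ increases the best probability of guessing $X$ in one try. Put

$$\mathcal L(K)=\sum_z\max_xK_{x,z}.$$

Then $I_\infty(X;Z)\le\log\mathcal L(K)$ for every prior, with equality for the uniform prior [16]. Under the uniform prior on $\ell$ inputs, the probability of guessing $X$ from $Z$ is $\mathcal L(K)/\ell$.

### C. Blowfish Privacy Implies Bounded Information Leakage

If the components of the adjacency graph have diameters $d_1,\dots,d_q$, then [3, Main Theorem 3] gives

$$I_\infty(X;Z)\le\log\sum_{t=1}^qe^{\epsilon d_t}.\tag{1}$$

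**Definition 1** (Worst-case leakage). For $\epsilon>0$ and integers $1\le d<\ell$, let $\Lambda(\ell,d,\epsilon)$ be the supremum of $\log\mathcal L(K)$ over private channels on connected graphs with exactly $\ell$ vertices and diameter exactly $d$.

## III. Main Results

Define

$$M(\ell,d,\epsilon)=\min\left\{e^{\epsilon d},\ \sqrt{\frac{\ell e^{\epsilon d}}{d+1}},\ 1+(\ell-1)\tanh\frac\epsilon2\right\}.$$

**Theorem 1** (Square-root bound). *Let $\epsilon>0$, and let the components of a policy's adjacency graph have orders $\ell_t$ and diameters $d_t$, for $t=1,\dots,q$. Every private mechanism satisfies, under every prior,*

$$I_\infty(X;Z)\le\log\sum_{t=1}^qM(\ell_t,d_t,\epsilon).$$

This strengthens (1). Our main result is that no bound in terms of the same parameters can improve on it by more than a constant.

**Main Theorem 2** (Tightness for all parameters). *There is an absolute constant $C$ with the following property. Let $\epsilon>0$, and let $(\ell_t,d_t)_{t=1}^q$ be integer pairs, each either equal to $(1,0)$ or satisfying $1\le d_t<\ell_t$. Then there is a policy whose adjacency graph has components of exactly these orders and diameters, and a private mechanism whose leakage under the uniform prior satisfies*

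$$I_\infty(X;Z)\ge\log\sum_{t=1}^qM(\ell_t,d_t,\epsilon)-C.$$

*In particular, $\log M(\ell,d,\epsilon)-C\le\Lambda(\ell,d,\epsilon)\le\log M(\ell,d,\epsilon)$.*

Thus a connected policy needs at least $(d+1)e^{\epsilon d-2\Delta}$ databases to leak $\epsilon d-\Delta$. Conversely, $\lceil(d+1)e^{\epsilon d}\rceil$ databases suffice when $\Delta$ is a suitable absolute constant.

The constant $C$ produced by the proof is large, and we have not optimised it. The next result describes the much smaller gap that remains as $\ell\to\infty$.

**Theorem 3** (Rate of approach to the diameter bound). *Let $\epsilon>0$, $1\le d<\ell$ and $\kappa=1+\lfloor\log_2d\rfloor$. Then*

$$\epsilon d-\Lambda(\ell,d,\epsilon)\ge\log\left(1+(e^\epsilon-1)\ell^{-1/\kappa}\right).$$

*For every positive integer $m$ with $(md+1)^\kappa\le\ell$,*

$$\epsilon d-\Lambda(\ell,d,\epsilon)\le\log\left(1+\frac{e^{\epsilon d}-1}{(1-e^{-\epsilon})m}\right).$$

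*Hence, for fixed $d$ and $\epsilon$, the gap is $\Theta(\ell^{-1/\kappa})$ as $\ell\to\infty$.*

Symmetric policies obey stronger bounds.

**Theorem 4** (Leakage under symmetry). *Let $\epsilon>0$, and let $K$ be private on a connected graph of order $\ell$ and diameter $d\ge1$ that is vertex transitive or distance regular.*

*(a) We have*
$$\mathcal L(K)\le\frac{\sqrt{\ell e^{\epsilon d}}}{(1-e^{-\epsilon})(d+1)}.$$

*(b) If $s>0$ and $\ell\ge e^{\epsilon d-s}$, then*
$$\frac{\mathcal L(K)}\ell\le\frac{e^2}{1-e^{-\epsilon}}\max\left\{\frac sd,\sqrt{\frac\epsilon d}\right\}.$$

*(c) If the graph is distance regular, then*
$$\epsilon d-\log\mathcal L(K)\ge\log\left(1+\tfrac12(e^\epsilon-1)\ell^{-1/d}\right).$$

**Example 1.** Fix $\epsilon$, let $d\to\infty$, and take $\ell=\lceil e^{\epsilon d}\rceil$. Both (1) and $\log\ell$ allow leakage $\epsilon d$. The true worst case is $\epsilon d-\frac12\log d+O(1)$. The symmetric graphs of Theorem 4 allow at most $\epsilon d-\log d+O(1)$.

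**Example 2.** Again fix $\epsilon$ and let $d\to\infty$. With $\ell=\lceil e^{\epsilon d}/d\rceil$, Main Theorem 2 gives a private mechanism from which a uniformly random database can be guessed exactly, with probability bounded away from zero. By Theorem 4(b), the same success probability on a symmetric graph forces $\ell\le e^{(\epsilon-c)d}$ for some constant $c>0$. At a given diameter, asymmetry therefore permits exact recovery among exponentially more databases.

**Remark 1.** Our connected examples do not require a large tuple domain, provided constraints are allowed. Suppose the secret graph has an edge $\{0,1\}$ and a third value $*$ adjacent to neither endpoint. This holds, for instance, for the four-vertex path in [3, Example 1].

Given a connected graph with at least one edge, create one record for each edge $e$. Represent a vertex by a database in which record $e$ is $0$ if the vertex is the first endpoint of $e$, is $1$ if it is the second, and is $*$ otherwise. Permit only these databases. Non-adjacent vertices have empty secret difference. Adjacent vertices have a singleton secret difference that identifies the pair. The policy's adjacency graph is therefore the given graph.

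## IV. Extremal Adjacency Graphs

The square-root bound comes from counting vertices on or near paths between inputs that maximise columns of the channel. To match it, we need a graph consisting of little more than such paths. Every vertex on those paths must also be within distance $d$ of every other.

We describe a vertex by a few *tokens*. A token of height $a$ boosts the probability of a small set of outputs by a factor exponential in $a$. To travel between two vertices, we lower the source's tokens while raising the destination's. Two problems arise:

1. Tokens accumulate when we travel between intermediate vertices. We control this with a weighted sum of heights that stays bounded along every route.
2. Vertices with many tokens carry too much probability mass. Such vertices are rare, so we can afford to give their tokens smaller sets of outputs.

### A. Technical Lemmata

**Lemma 1.** *If $K$ is private on a connected graph, there is a probability distribution $\mu$ on the vertices such that, for every vertex $w$,*

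$$U(w):=\sum_x\mu(x)e^{-\epsilon\rho(w,x)}\le\frac1{\mathcal L(K)}.$$

*Proof.* Choose a maximiser $x_z$ of each column $z$, and put $\mu(x)=\mathcal L(K)^{-1}\sum_{z:x_z=x}K_{x,z}$. Privacy along shortest paths gives

$$1=\sum_zK_{w,z}\ge\sum_ze^{-\epsilon\rho(w,x_z)}K_{x_z,z}=\mathcal L(K)U(w).\qquad\blacksquare$$

For lower bounds we first construct unnormalised rows. A *$\lambda$-smooth family* on a graph assigns to each vertex $v$ a positive function $F_v$ on a common set $\Omega$, with $F_v\le\lambda F_{v'}$ whenever $v\sim v'$. Write

$$u_v=\frac1{|\Omega|}\sum_{z\in\Omega}F_v(z),\qquad H=\min_{z\in\Omega}\max_vF_v(z).$$

The family's *contrast* is $H/\max_vu_v$. We normalise by the familiar device of adding a null output.

**Lemma 2.** *Suppose a graph carries an $e^\epsilon$-smooth family.*

*(a) There is a private channel for which $\mathcal L(K)$ is at least half the contrast.*

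*(b) If $1\le u_v\le1+\eta$ for all $v$, there is a private channel with*
$$\mathcal L(K)\ge\frac H{1+\eta/(1-e^{-\epsilon})}.$$

*Proof.* For $u\ge\max_vu_v$, define

$$K_{v,z}=\frac{F_v(z)}{u|\Omega|}\quad(z\in\Omega),\qquad K_{v,\perp}=\frac{u-u_v}u.$$

This is a channel with $\mathcal L(K)\ge H/u$. Privacy needs checking only for the output $\perp$.

For (a), take $u=2\max_vu_v$. If $v\sim v'$, then

$$u-u_{v'}\le(u-u_v)+(1-e^{-\epsilon})u_v\le(2-e^{-\epsilon})(u-u_v)\le e^\epsilon(u-u_v).$$

For (b), take $u=1+\eta/(1-e^{-\epsilon})$. Every $u-u_v$ then lies between $e^{-\epsilon}(u-1)$ and $u-1$. $\blacksquare$

**Lemma 3** (Padding). *Let $d\ge1$, and let $K$ be private on a connected graph with diameter $d'\le d$ and at most $\ell-(d-d')$ vertices. Then $\Lambda(\ell,d,\epsilon)\ge\log\mathcal L(K)$.*

*Proof.* Attach a path of length $d-d'$ at a vertex of eccentricity $d'$, and give the new vertices that vertex's row. The diameter becomes $d$. Then repeatedly duplicate a vertex and its row, joining the copy to the original and to its neighbours, until the order is $\ell$. Duplication preserves the diameter. Both operations preserve privacy and $\mathcal L(K)$. $\blacksquare$

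We now introduce the weighted sum of heights. A *profile* is a possibly empty multiset $a$ of positive integers, written $a_1\ge\dots\ge a_k$. Missing entries are read as zero. Its *load* is

$$\phi(a)=a_1+a_2+2a_3+4a_4+\cdots.$$

If $N_i$ counts the entries that are at least $i$, then equivalently

$$\phi(a)=\sum_{i\ge1}g(N_i),\qquad g(0)=0,\quad g(N)=2^{N-1}\ \ (N\ge1).\tag{2}$$

Fix $d\ge1$, and call $a$ *admissible* if $\phi(a)\le d$. By (2), deleting entries preserves admissibility. Write $a\ominus t$ for the profile obtained by subtracting $t$ from every entry and discarding entries that are no longer positive.

**Lemma 4** (Interpolation). *If $a$ and $a'$ are admissible and $t\in\{0,\dots,d\}$, then the multiset union of $a\ominus t$ and $a'\ominus(d-t)$ is admissible.*

*Proof.* By symmetry assume $t\le d/2$. Since $a'_1+a'_2\le d$, we have $a'_2\le d/2\le d-t$. Thus $a'\ominus(d-t)$ has at most one entry, and that entry is at most $t$.

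Let $p$ be the number of entries of $a\ominus t$. If $p=0$, the union has load at most $t$. Otherwise (2) gives

$$\phi(a)-\phi(a\ominus t)=\sum_{i=1}^tg(N_i)\ge t2^{p-1},$$

where the counts $N_i$ refer to $a$. Inserting an entry of size at most $t$ into $a\ominus t$ raises at most $t$ counts, each from some $N\le p$ to $N+1$. Each such change adds at most $2^{p-1}$ to the load. The union therefore has load at most $\phi(a)$. $\blacksquare$

The *reserve* of an admissible profile is the integer

$$r=d+2-\sum_ja_j\in[2,d+2].$$

**Lemma 5.** *An admissible profile with $k$ entries, reserve $r$ and tail sum $\tau=\sum_{j\ge3}a_j$ satisfies*

$$k\le r,\qquad k\le2+\log_2r,\qquad\tau<r,\qquad\tau\le\lfloor d/4\rfloor.$$

*Proof.* Admissibility gives

$$r-2\ge\sum_{j\ge3}(2^{j-2}-1)a_j\ge\tau\ge k-2.$$

If $k\ge3$, the term $j=k$ also gives $r\ge2^{k-2}$, an inequality that is trivial for $k\le2$. Finally, $\max\{N-2,0\}\le g(N)/4$ for every $N\ge0$, so

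$$\tau=\sum_{i\ge1}\max\{N_i-2,0\}\le\phi(a)/4.\qquad\blacksquare$$

### B. The Token Graph

**Lemma 6.** *There is an absolute constant $C_0$ with the following property. For every integer $d\ge1$ and all reals $\lambda\ge8$ and $1\le L\le\lambda^d$, there is a connected graph such that:*

*(a) its diameter is at most $d$;*

*(b) it carries a $\lambda$-smooth family of contrast at least $L/7$;*

*(c) it has at most $C_0(L+dL^2\lambda^{-d})$ vertices; and*

*(d) if $\lambda\le64$, the same bound holds for its number of edges.*

*Proof.* We may assume that

$$L\ge\lambda^{d-1}/d.\tag{3}$$

Otherwise, let $d'$ be the largest integer in $[1,d]$ with $L\ge\lambda^{d'-1}/d'$. Such an integer exists because $L\ge1$. Since $d'<d$, maximality gives $L<\lambda^{d'}/(d'+1)$. Thus $L\le\lambda^{d'}$ and $d'L^2\lambda^{-d'}\le L$, so the graph constructed for $d'$ suffices after doubling $C_0$.

*Vertices and edges.* Put $\omega=L\lambda^{-d}\le1$ and

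$$\nu(a,r)=\max\left\{0,\left\lceil\log_2(\omega r\lambda^a)\right\rceil\right\}.$$

Then

$$\omega r\lambda^a\le2^{\nu(a,r)}\le2r\max\{1,\omega\lambda^a\}.\tag{4}$$

A *token* is a pair $(a,\sigma)$ consisting of a positive integer height and a binary string. A *vertex* is a multiset of tokens whose heights form an admissible profile. We require each token of height $a$ to have a string of length $\nu(a,r)$, where $r$ is the reserve of that profile.

Two distinct vertices with reserves $r,r'$ are adjacent if $r/2\le r'\le2r$ and their tokens admit a partial matching in which:

- matched tokens have heights differing by one, and one token's string is a prefix of the other's;
- every unmatched token, in either vertex, has height one.

*Property (a).* Let $\Omega$ be the set of binary strings of length $\nu(d,d+2)$. No token has a longer string. Given vertices $v$ and $w$, extend each of their strings arbitrarily to an element of $\Omega$.

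For $t=0,\dots,d$, form $v_t$ as follows. Lower the tokens of $v$ by $t$ and those of $w$ by $d-t$, and keep the tokens of positive height. By Lemma 4 their heights form an admissible profile. Let $r_t$ be its reserve, and truncate each extended string to the length required by its token's height and $r_t$. Then $v_0=v$ and $v_d=w$.

From time $t$ to time $t+1$, the sum of heights falls by at most the number of tokens in $v_t$. By Lemma 5 this number is at most $r_t$, so $r_{t+1}\le2r_t$. Reversing time gives $r_t\le2r_{t+1}$. Matching each token present at both times with itself now shows that $v_t$ and $v_{t+1}$ are equal or adjacent.

*Property (b).* Consider a token $(a,\sigma)$ in a vertex of reserve $r$. For $z\in\Omega$, let $j$ be the length of the longest common prefix of $z$ and $\sigma$. Assign the token the function

$$f(z)=\min\left\{\lambda^a,\ \lambda^{-a/2}\left(\frac{2^j}{\omega r}\right)^{3/2}\right\}.\tag{5}$$

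By (4), $f(z)=\lambda^a$ whenever $\sigma$ is a prefix of $z$. Consequently, replacing $\sigma$ by any extension leaves (5) unchanged. Let $F_v$ be the pointwise maximum of the constant $1$ and the functions of the tokens of $v$.

Suppose $v\sim v'$. For a matched pair of tokens we may use the longer string in both instances of (5), so that $j$ is the same. The first expression in the minimum changes by a factor of at most $\lambda$. The second changes by a factor of at most $\lambda^{1/2}2^{3/2}\le\lambda$. An unmatched token of $v$ has $f\le\lambda\le\lambda F_{v'}$. Hence $F_v\le\lambda F_{v'}$.

To bound the average of $f$, put $R=\omega r\lambda^a$. At most a $2^{-j}$ fraction of $\Omega$ has common prefix length $j$ with $\sigma$. Therefore

$$
\begin{aligned}
\frac1{|\Omega|}\sum_zf(z)
&\le\frac{\lambda^a}R\sum_{j\ge0}\min\left\{\frac R{2^j},\sqrt{\frac{2^j}R}\right\}\\
&\le\frac1{\omega r}\left(2+\frac1{1-2^{-1/2}}\right)<\frac6{\omega r}.
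\end{aligned}
$$

There are at most $r$ tokens, so $u_v\le1+6/\omega\le7/\omega$.

For each $z\in\Omega$, some vertex consists of a single token of height $d$ whose string is a prefix of $z$. Thus $H\ge\lambda^d$, and the contrast is at least $\omega\lambda^d/7=L/7$.

*Properties (c) and (d).* Let $V_r$ be the number of vertices with reserve $r$. By Lemma 5, the tail $(a_3,a_4,\dots)$ of such a vertex has at most $\log_2r$ entries, all smaller than $r$. There are therefore at most $r^{\log_2r}$ possible tails.

Fix a tail with sum $\tau$. This fixes $s=a_1+a_2=d+2-r-\tau$. By (4) and $\omega\le1$, the number of vertices with this reserve and tail is at most

$$(2r)^{2+\log_2r}\,\lambda^\tau\sum_{i=0}^s(1+\omega\lambda^i)(1+\omega\lambda^{s-i}).$$

Since $\lambda\ge8$, the sum is at most $(d+1)+3\omega\lambda^s+(d+1)\omega^2\lambda^s$. Using $\tau+s=d+2-r$ and $\tau\le\lfloor d/4\rfloor$, we obtain

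$$V_r\le(2r)^{2+2\log_2r}\left[(d+1)\lambda^{\lfloor d/4\rfloor}+8^{2-r}\left(3L+(d+1)L^2\lambda^{-d}\right)\right].\tag{6}$$

Next suppose $\lambda\le64$, and consider the neighbours of a vertex with reserve $r$. There are at most $2r$ choices for a neighbour's reserve, and the neighbour has at most $3+\log_2r$ tokens. Once its reserve is fixed:

- A matched token has at most $r$ possible partners and two possible heights. Its string is a truncation of its partner's, or an extension by at most seven bits, because $2\lambda\le2^7$. This gives at most $256r$ choices.
- An unmatched token has height one, and (4) gives at most $256r$ choices for its string.

The degree is thus at most $2r(512r+1)^{3+\log_2r}$. Define the increasing function

$$Q(r)=(2r)^{3+2\log_2r}(512r+1)^{3+\log_2r}=e^{O(\log^2r)}.$$

By (6), the number of vertices, and also the number of edges when $\lambda\le64$, is at most

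$$(d+1)^2Q(d+2)\lambda^{\lfloor d/4\rfloor}+\left(3L+(d+1)L^2\lambda^{-d}\right)\sum_{r\ge2}8^{2-r}Q(r).$$

The series converges to an absolute constant. For the first term, note that $d-1-\lfloor d/4\rfloor\ge(d-1)/2$ for all $d\ge1$. By (3), that term is at most

$$L\cdot d(d+1)^2Q(d+2)\,8^{-(d-1)/2}.$$

The factor multiplying $L$ is bounded over all $d\ge1$. This proves (c) and (d). $\blacksquare$

### C. Proof of Theorem 1

A column's maximum is at most the sum of its maxima over the components. It therefore suffices to prove $\mathcal L(K)\le M(\ell,d,\epsilon)$ for a connected graph. Take $\mu$ and $U$ from Lemma 1. Since $U(w)\ge e^{-\epsilon d}$, we have $\mathcal L(K)\le e^{\epsilon d}$.

For the second term, fix vertices $x,y$ at distance $p\le d$. Select the $p+1$ vertices of a shortest path between them. Then select $d-p$ further vertices, one at a time, each adjacent to a vertex already selected. This is possible because the graph is connected and $\ell\ge d+1$.

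The quantity $\rho(x,w)+\rho(w,y)$ equals $p$ on the path and is at most $p+2j$ at the $j$th further vertex. Its average over the $d+1$ selected vertices is therefore at most

$$p+\frac{(d-p)(d-p+1)}{d+1}\le d.$$

By convexity,

$$\sum_we^{-\epsilon\rho(x,w)}e^{-\epsilon\rho(w,y)}\ge(d+1)e^{-\epsilon d}.$$

Averaging over independent $x,y$ drawn from $\mu$ gives

$$(d+1)e^{-\epsilon d}\le\sum_wU(w)^2\le\frac\ell{\mathcal L(K)^2},$$

which is the second bound.

For the third term, fix a spanning tree $T$. For a column $z$, root $T$ at a maximiser of that column and associate each edge with its endpoint farther from the root. By privacy, the entry at either endpoint of an edge $xy$ is at least $(K_{x,z}+K_{y,z})/(1+e^\epsilon)$. Hence

$$\max_xK_{x,z}\le\sum_xK_{x,z}-\sum_{xy\in T}\frac{K_{x,z}+K_{y,z}}{1+e^\epsilon}.$$

Summing over $z$ yields

$$\mathcal L(K)\le\ell-\frac{2(\ell-1)}{1+e^\epsilon}=1+(\ell-1)\tanh\frac\epsilon2.\qquad\blacksquare$$

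### D. Proof of Main Theorem 2

If different components use disjoint outputs, their values of $\mathcal L$ add. An isolated vertex contributes $1=M(1,0,\epsilon)$. It therefore suffices to treat one pair $1\le d<\ell$, and to obtain $\mathcal L(K)$ at least an absolute constant times $M=M(\ell,d,\epsilon)$.

*Case $\ell<2d$.* On the path with vertices $0,\dots,d$, use the truncated geometric mechanism [11]:

$$K_{x,z}=c_ze^{-\epsilon|x-z|},\qquad c_z=\begin{cases}1/(1+e^{-\epsilon})&z\in\{0,d\},\\ \tanh(\epsilon/2)&0<z<d.\end{cases}$$

It is a private channel with $\mathcal L(K)=1+d\tanh(\epsilon/2)\ge M/2$. Apply Lemma 3.

*Case $\ell\ge2d$.* Put $c=\min\{2^{-12},1/(14C_0)\}$ and $L=cM$. If $L<1$, a constant channel suffices. So assume $L\ge1$, which implies $e^{\epsilon d}\ge M\ge2^{12}$.

Let $h=\lceil(\log8)/\epsilon\rceil$ and $\lambda=e^{h\epsilon}\ge8$. If $h=1$, put $d_0=d$. If $h\ge2$, then $\lambda<64$ and hence $d>2h$, and we put $d_0=\lfloor d/h\rfloor-1\ge1$. In both cases

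$$hd_0\le d,\qquad\lambda^{d_0}\ge2^{-12}e^{\epsilon d}\ge L.$$

Apply Lemma 6 with parameters $d_0,\lambda,L$, and replace every edge by a path of length $h$. For $h=1$ nothing changes. For $h\ge2$, the new diameter is at most $h(d_0+1)\le d$.

At position $i$ on the path replacing $vv'$, use the function $F_v^{1-i/h}F_{v'}^{i/h}$. The resulting family is $e^\epsilon$-smooth. By the weighted arithmetic–geometric mean inequality, the largest average does not increase. The contrast therefore remains at least $L/7$, and Lemma 2(a) gives a private channel with

$$\mathcal L(K)\ge L/14=cM/14.$$

It remains to count vertices. We have $h\tanh(\epsilon/2)\le1+\frac12\log8<3$, so $M\le1+3\ell/h$. Since $M\ge2$, this gives $hM\le6\ell$. Also $dM^2\le\ell e^{\epsilon d}$ by the definition of $M$. By Lemma 6(c), and by Lemma 6(d) when $h\ge2$, the order is at most

$$hC_0\left(L+d_0L^2\lambda^{-d_0}\right)\le C_0(6c+2^{12}c^2)\ell\le\ell/2\le\ell-d.$$

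The padding in Lemma 3 now gives order exactly $\ell$ and diameter exactly $d$. $\blacksquare$

### E. Proof of Theorem 3

We first show that any $\kappa$ vertices $x_1,\dots,x_\kappa$ of a graph of diameter $d$ lie in a common ball of radius $d-1$. For $j=1,\dots,\kappa$, we find a vertex $w_j$ within distance $d-2^{\kappa-j}$ of each of $x_1,\dots,x_j$.

Since $d\ge2^{\kappa-1}$, we may take $w_1=x_1$. Given $w_j$ with $j<\kappa$, move $2^{\kappa-j-1}$ steps along a shortest path towards $x_{j+1}$, stopping early if it is reached. The resulting vertex $w_{j+1}$ is within $d-2^{\kappa-j-1}$ of $x_{j+1}$. By the triangle inequality it is within the same distance of $x_1,\dots,x_j$. Thus $w_\kappa$ is the required centre.

Now take $\mu$ from Lemma 1. Let $\delta$ be the largest $\mu$-measure of a ball of radius $d-1$, attained at a centre $w$. Any $\kappa$ independent samples from $\mu$ lie in one of the $\ell$ such balls, so the union bound gives $1\le\ell\delta^\kappa$. Therefore

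$$\frac1{\mathcal L(K)}\ge U(w)\ge e^{-\epsilon d}\left(1+(e^\epsilon-1)\ell^{-1/\kappa}\right),$$

which proves the first inequality.

For the second, take as vertices the vectors $v\in\{0,\dots,d\}^m$ whose non-zero entries form an admissible profile. Join $v$ and $v'$ when $\|v-v'\|_\infty=1$. A profile with $k\ge1$ entries has load at least $2^{k-1}$, so every vertex has at most $\kappa$ non-zero entries. The order is consequently at most $(md+1)^\kappa$.

For vertices $v,w$ and $t=0,\dots,d$, consider the vector with coordinates

$$\max\{v_z-t,\ w_z-(d-t),\ 0\}.$$

Its profile is a sub-multiset of the union in Lemma 4, so it is a vertex. Consecutive vectors are equal or adjacent, and the sequence runs from $v$ to $w$. The diameter is thus at most $d$. The vertices $0$ and $(d,0,\dots,0)$ show that it equals $d$.

On $\Omega=\{1,\dots,m\}$, put $F_v(z)=e^{\epsilon v_z}$. This family is $e^\epsilon$-smooth and has $H=e^{\epsilon d}$. Convexity gives $e^{\epsilon v_z}-1\le(v_z/d)(e^{\epsilon d}-1)$. Since $\sum_zv_z\le d$,

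$$1\le u_v\le1+\frac{e^{\epsilon d}-1}m.$$

Lemmata 2(b) and 3 give the second inequality. Taking $m=\lfloor(\ell^{1/\kappa}-1)/d\rfloor$ for large $\ell$ gives the asymptotic statement. $\blacksquare$

### F. Proof of Theorem 4

In either class of graphs, the size $b_j$ of a ball of radius $j$ does not depend on its centre. Summing Lemma 1 over $w$ recovers the bound of Alvim *et al.* [6], [7]: for any vertex $x$,

$$\frac\ell{\mathcal L(K)}\ge\sum_we^{-\epsilon\rho(x,w)}=(1-e^{-\epsilon})\sum_{j\ge0}e^{-\epsilon j}b_j.\tag{7}$$

A ball of radius $i+j$ is covered by $b_i$ balls of radius $j$, so $b_{i+j}\le b_ib_j$.

For (a), we have $b_jb_{d-j}\ge\ell$ for $0\le j\le d$. Hence

$$e^{-\epsilon j}b_j+e^{-\epsilon(d-j)}b_{d-j}\ge2\sqrt{\ell e^{-\epsilon d}}.$$

Sum over these $j$ and apply (7).

For (b), submultiplicativity gives $b_j^{\lceil d/j\rceil}\ge\ell$ for $j\ge1$. Thus $b_j\ge\ell^{j/(d+j)}$ for all $j\ge0$, and

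$$e^{-\epsilon j}b_j\ge\exp\left(-\frac{j(s+\epsilon j)}{d+j}\right).$$

The right side is at least $e^{-2}$ whenever $0\le j\le J$, where $J=\min\{d/s,\sqrt{d/\epsilon}\}$. There are more than $J$ such integers, so (7) gives the claim.

For (c), let $n_j$ be the number of vertices at distance exactly $j$ from a given vertex. In a distance-regular graph the ratios $n_{j+1}/n_j$ are non-increasing [17, Section 4.1]. As $n_0=1$, this implies $n_{d-1}\ge n_d^{1-1/d}$. Either $b_{d-1}\ge\ell/2$ or $n_d\ge\ell/2$, and in both cases $b_{d-1}\ge\frac12\ell^{1-1/d}$. The first inequality of (7) now gives

$$\frac{e^{\epsilon d}}{\mathcal L(K)}\ge1+(e^\epsilon-1)\frac{b_{d-1}}\ell\ge1+\tfrac12(e^\epsilon-1)\ell^{-1/d}.\qquad\blacksquare$$

## V. Conclusions

We have determined, up to an absolute additive constant, the best bound on Blowfish min-entropy leakage that depends only on $\epsilon$ and the orders and diameters of the adjacency graph's components. It refines the diameter bound of Edwards *et al.* and includes an intermediate square-root regime. Any improvement by more than a constant must use further information about the policy. The symmetry assumed in the analysis of differential privacy also affects the answer: general policies can leak more than every vertex-transitive or distance-regular policy with the same parameters, by an unbounded amount.

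Two questions remain open. The first is the best constant in the square-root regime. The second is the rate at which vertex-transitive graphs of fixed diameter can approach $\epsilon d$, since our $\ell^{-1/d}$ obstruction is proved only for distance-regular graphs.
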